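\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathbb{H}^2}
\newcommand{\D}{\mathcal{D}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\inte}{int}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Equivariant Manifold Neural ODEs\\and Their Smallest Ambient Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A neural ordinary differential equation (NODE) on an $n$-manifold $M$ is augmented by letting its flow run in a larger space. We ask how small this space can be if it must be chosen before the target diffeomorphism is known. First, for every proper action of a Lie group on any connected $M$, we construct one manifold of dimension $n+2$ in which every equivariant diffeomorphism of $M$ is the restriction of the time-one map of an equivariant flow. Second, we show that this is sharp. For closed $M$ without symmetry, dimension $n+1$ suffices if and only if every diffeomorphism is pseudo-isotopic to the identity, and for a certain non-proper action on the torus no finite dimension suffices. Finally, we show that among bundles with fibre $M$ the smallest dimension has a price: two extra dimensions can require vector fields that are exponentially large in the word length of the target, while linear size is enough with three.
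\end{abstract}

\tableofcontents

\section{Introduction}

Geometric deep learning builds the shape and the symmetries of a data domain into the models that act on it. For neural ordinary differential equations (NODEs)~\cite{Chen} this is particularly direct. The domain is a manifold $M$, the learnable object is a vector field $\phi$, and an input $p$ is sent to the value at $t=1$ of the solution of
\[
 \dot u(t)=\phi_{u(t)}\,,\qquad u(0)=p\,.
\]
If $\phi$ is equivariant under a group $G$, then so is the model~\cite{Lou,Katsman}.

Such models reach few diffeomorphisms~\cite{Palis}, and the usual remedy is to run the flow in an ambient space containing $M$. For a given diffeomorphism $h$ of an $n$-manifold, the mapping torus, or twisted cylinder, of $h$ is an ambient space of dimension $n+1$~\cite{Utz}. Andersdotter, Persson and Ohlsson~\cite[\S4]{APO} point out that this is of little use in learning, since the topology of the cylinder depends on the unknown $h$. They ask instead for one space that serves all equivariant $h$, and propose the tangent bundle $TM$, with the output read off by the projection $\pi:TM\to M$.

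This proposal meets an obstruction. For any flow $\Phi$ on $TM$, the maps $p\mapsto\pi\Phi_t(p,0)$ form a homotopy from the identity to the model. A reflection of the circle therefore cannot be represented or uniformly approximated, and the universality statements in~\cite[Corollaries 4.2 and 4.6]{APO} need a further hypothesis. The same applies to every ambient space that retracts onto $M$, such as $M\times\R^k$.

In this paper, we treat the ambient space itself as the unknown. \emph{What is the smallest dimension of a space in which all equivariant diffeomorphisms of $M$ embed in equivariant flows?} Known constructions roughly double the dimension. We show that it is enough to add two.

\subsection{Summary of results}

We define common ambient spaces in \S\ref{sec:prelim}. In \S\ref{sec:two} we construct one of dimension $n+2$ for every proper action (Theorem~\ref{thm:two}). No compactness or finiteness is assumed, so $M$ may have uncountably many mapping classes. If the mapping class group is finitely generated, the space can be taken to be a bundle over a closed surface (Theorem~\ref{thm:closed}).

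In \S\ref{sec:sharp} we determine when one extra dimension is enough for a closed manifold with a free action of a compact group, including the trivial group (Theorem~\ref{thm:one}). We also show that properness cannot be replaced by the semi-regularity assumed in~\cite{APO} (Theorem~\ref{thm:nonproper}). In \S\ref{sec:cost} we compare the sizes of the vector fields needed with two and with three extra dimensions (Theorem~\ref{thm:cost}).

Our main contributions are the following.
\begin{itemize}
\item We prove that two extra dimensions make equivariant manifold NODEs exactly universal, for all connected manifolds and all proper actions.
\item We compute the smallest dimension of a common ambient space for every closed connected manifold without symmetry. It is $n+1$ if all diffeomorphisms are pseudo-isotopic to the identity, and $n+2$ otherwise.
\item We prove an exponential separation between bundles with two and with three extra dimensions.
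\end{itemize}

\subsection{Related work}

\paragraph{Augmented neural ODEs} Augmentation was introduced in~\cite{Dupont}, and universality for invertible maps of $\R^n$ was proved in dimension $2n$ in~\cite{Zhang}. Kuehn and Kuntz~\cite{KK} study exact representation systematically. They use the mapping torus and its Whitney embedding in $\R^{2n+2}$, both of which depend on the target. The requirement of a common space in the equivariant manifold setting comes from~\cite{APO}. For non-augmented models, the homotopy obstruction above appears in~\cite[Proposition 2.5]{Elam}.

\paragraph{Extending diffeomorphisms in codimension two} Topologists have studied which diffeomorphisms of a submanifold extend to the ambient manifold. Hirose and Yasuhara~\cite{HY} found surfaces in $4$-manifolds for which all orientation-preserving ones extend; see also~\cite{LS}. In $\R^{n+2}$, spin structures obstruct extension~\cite{DLWY}. We need more than an extension, namely one that is the time-one map of an autonomous flow.

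Closest to Theorem~\ref{thm:closed} is a construction of Etnyre and Lekili~\cite[\S3]{EL}. They realise a surface diffeomorphism as the monodromy along an immersed loop in the base of a Lefschetz fibration, on the way to embedding $3$-manifolds in $5$-manifolds. We also use monodromy along loops, and make the loops simple by the classical device of sliding a handle.

\paragraph{Flows and centralisers} The eigenvalue obstruction in Lemma~\ref{lem:rigid} is the standard obstruction to a real matrix logarithm~\cite{Culver}. Circle diffeomorphisms with large centralisers, used in Theorem~\ref{thm:nonproper}, and the category argument producing them, go back to Herman~\cite{Herman} and Yoccoz~\cite{Yoccoz}.

\section{Mathematical preliminaries}\label{sec:prelim}

Manifolds are Hausdorff, second countable and without boundary, and maps, actions and vector fields are smooth. Throughout, $M$ is connected of dimension $n\geq1$, a Lie group $G$ acts on $M$, and $\D$ is the group of equivariant diffeomorphisms of $M$. The flow of a vector field $\phi$ is written $\Phi_t$.

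\subsection{Group actions and ambient spaces}

\begin{definition}[Common ambient space]
An \emph{ambient space} for $M$ is a connected $G$-manifold $N$ containing $M$ as a closed invariant submanifold. A map $h\in\D$ is \emph{represented} in $N$ if there is a complete equivariant vector field $\phi$ on $N$ with $\Phi_1|_M=h$. The ambient space is \emph{common} if every $h\in\D$ is represented in it.
\end{definition}

Thus the space, the action and the position of $M$ are fixed in advance, and only $\phi$ is learned. We write $N\cong N'$ if there is an equivariant diffeomorphism $N\to N'$ which is the identity on $M$.

The action is \emph{proper} if the map $G\times M\to M\times M$, $(g,p)\mapsto(gp,p)$, is proper. This holds for compact groups and for closed groups of isometries. For a proper action, $GC$ is closed whenever $C$ is compact, disjoint closed invariant sets are separated by invariant functions $M\to[0,1]$, and there is a complete invariant Riemannian metric~\cite{Palais,Kank}.

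\subsection{Mapping tori and pseudo-isotopies}

The \emph{mapping torus} of $f\in\D$ is
\[
 M_f=(M\times\R)\big/\big((p,s+1)\sim(f(p),s)\big)\,.
\]
It contains $M$ as $M\times\{0\}$, and the vector field $\partial_s$ represents $f$ in it.

A map $k\in\D$ is \emph{pseudo-isotopic to the identity} if some equivariant diffeomorphism $P$ of $M\times[0,1]$ equals the identity near $M\times\{0\}$ and $k\times\id$ near $M\times\{1\}$. An isotopy is the special case where $P$ preserves the levels. These maps $k$ form a normal subgroup of $\D$. We denote the quotient by $\Gamma$ and the class of $h$ by $[h]$. The group $\Gamma$ is a quotient of the equivariant mapping class group.

\begin{lemma}\label{lem:torus}
Let $f,h\in\D$.
\begin{itemize}
\item[(i)] If $[h]=[f]$, then $M_h\cong M_f$. In particular, $h$ is represented in $M_f$.
\item[(ii)] If $M$ and $G$ are compact and $h$ is represented in $M_f$, then $[h]$ is a power of $[f]$.
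\end{itemize}
\end{lemma}
\begin{proof}
For (i), a pseudo-isotopy $P$ from the identity to $f^{-1}h$ descends to the required diffeomorphism $M_h\to M_f$.

For (ii), lift a representing vector field to $M\times\R$. Its time-one map sends $(p,0)$ to $(f^{-j}h(p),j)$, where the integer $j$ is independent of $p$ because $M$ is connected. Multiply the lifted field by a compactly supported function of $s$ which equals one along these trajectories. The new time-one map is unchanged on $M\times\{0\}$ and is the identity for large $|s|$. For large $T$ it therefore maps $M\times[-T,0]$ onto $M\times[-T,j]$. After rescaling the intervals and using the uniqueness of invariant collars~\cite{Bredon}, this is a pseudo-isotopy from the identity to $f^{-j}h$.
\end{proof}

\begin{remark}\label{rem:tube}
Suppose that $M\subset M_f\subset N$, and that $M_f$ has a closed invariant neighbourhood $M_f\times B$ in $N$, where $B$ is a closed ball with trivial action. Then every $h$ with $[h]=[f]$ is represented in $N$: multiply the field from (i) by a bump function on $B$.
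\end{remark}

\section{Augmentation by two dimensions}\label{sec:two}

In this section, we construct common ambient spaces of dimension $n+2$. One extra coordinate, $s\in S^1$, is a clock. The other, $y\in\R$, lets a trajectory choose among countably many doors in a wall, and passing through a door applies a fixed diffeomorphism. A single wall is enough for compact $M$. In general we use infinitely many walls, receding to infinity in $M$.

\subsection{Proper actions}

\begin{theorem}\label{thm:two}
If $G$ acts properly on $M$, then $M$ has a common ambient space of dimension $n+2$.
\end{theorem}

Choose compact sets $C_i$ with union $M$, such that $C_0=\emptyset$ and $C_i\subset\inte C_{i+1}$. Put $K_i=GC_i$ and $K_{-1}=\emptyset$. Let $\D_i\subset\D$ be the subgroup fixing $K_i$ pointwise, so that $\D_0=\D$. The following lemma supplies the diffeomorphisms attached to the doors.

\begin{lemma}\label{lem:factor}
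For each $i\geq0$ there is a sequence $f_{i1},f_{i2},\ldots$ in $\D_i$ such that every $h\in\D_i$ can be written as
\[
 h=f_{ij}\circ\eta_1\circ h'\,,
\]
where $j\geq1$, $h'\in\D_{i+1}$, and $(\eta_t)_{t\in[0,1]}$ is an isotopy in $\D_i$ with $\eta_0=\id$.
\end{lemma}
\begin{proof}
The compact-open $C^1$ topology is second countable, so we can choose the $f_{ij}$ such that their inverses are dense in $\D_i$. Given $h$, we can then make $k=f_{ij}^{-1}h$ as $C^1$-close to the identity on $C_{i+2}$ as we wish.

Fix a complete invariant metric, and an invariant function $\beta:M\to[0,1]$ which equals one on $K_{i+1}$ and has support in $\inte K_{i+2}$. By equivariance, $k$ is uniformly close to the identity on all of $K_{i+2}$. There we can write $k(p)=\exp_p\xi_p$, where $\xi$ is a uniformly $C^1$-small equivariant vector field vanishing on $K_i$. Set
\[
 \eta_t(p)=\exp_p\big(t\beta(p)\xi_p\big)\,.
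\]
If $\xi$ is small enough, each $\eta_t$ is an equivariant local diffeomorphism. It moves points a bounded distance, so it is proper and hence a covering. Being homotopic to the identity, it is surjective on $\pi_1(M)$, so it is a diffeomorphism. It fixes $K_i$ pointwise, and $h'=\eta_1^{-1}k$ fixes $K_{i+1}$ pointwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
We first construct the space. Let $S^1=\R/\Z$, and for $i\geq0$ and $j\geq1$ put
\[
 s_i=2^{-i-1}\,,\qquad I_i=(0.9\,s_i,\,1.1\,s_i)\,,\qquad J_j=(j-\tfrac12,\,j+\tfrac12)\,.
\]
The \emph{walls} $W_i=(M\setminus\inte K_i)\times\{s_i\}\times\R$ form a locally finite family of closed subsets of $M\times S^1\times\R$. Let $N_*$ be the complement of their union. For each pair $(i,j)$, take a separate copy of the \emph{door} $D_{ij}=M\times I_i\times J_j$, and glue its open subset $D_{ij}\setminus W_i$ to $N_*$ by
\begin{equation}\label{eq:glue}
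 (p,s,y)\mapsto
 \begin{cases}(p,s,y)\,,& s\leq s_i\,,\\ (f_{ij}(p),s,y)\,,& s\geq s_i\,.\end{cases}
\end{equation}
Since $f_{ij}$ is the identity on $\inte K_i$, this is an equivariant diffeomorphism onto an open set. Call the resulting space $N$.

The map $(s,y):N\to S^1\times\R$ is continuous, and each of its fibres lies in one of the open sets $N_*$ or $D_{ij}$. Hence $N$ is Hausdorff. It is second countable, and it is connected because the doors join consecutive regions between walls. Thus $N$ is an ambient space of dimension $n+2$ for $M=\{s=0,\,y=0\}$.

Now let $h\in\D$. Starting from $h_0=h$, repeated use of Lemma~\ref{lem:factor} gives integers $j_i\geq1$, isotopies $\eta^i$ in $\D_i$ and maps $h_i\in\D_i$ with
\begin{equation}\label{eq:recursion}
 h_i=f_{ij_i}\circ\eta^i_1\circ h_{i+1}\,,\qquad i\geq0\,.
\end{equation}
Let $X_s$ be the time-dependent equivariant vector field on $M$ which, for each $i$, runs the isotopy $\eta^i$ during a compact interval strictly between $I_{i+1}$ and $I_i$, and vanishes at all other times. It vanishes on $K_m$ for $0\leq s\leq s_m$, so it is smooth on $M\times S^1$.

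To steer through the correct doors, choose invariant functions $\chi_i:M\to[0,1]$ which vanish on $K_{i-1}$ and equal one outside $\inte K_i$. Choose also bump functions $\sigma_i\geq0$ supported in $I_i$ with $\sigma_i(s_i)=1$. The sum
\[
 v(p,s)=\sum_{i\geq0}j_i\,\chi_i(p)\,\sigma_i(s)
\]
is locally finite. We have $\chi_i\circ f_{ij}=\chi_i$, since $f_{ij}$ fixes $K_i$ pointwise and preserves its complement. Moreover, $X_s=0$ for $s\in I_i$. Consequently the formulas
\[
 r=y-v\,,\qquad \psi=\partial_s+X_s+(\partial_sv)\,\partial_y
\]
are preserved by~\eqref{eq:glue}, and define an invariant function and an equivariant vector field on $N$. As $v(\cdot,s)=0$ whenever $X_s\neq0$, we have $\psi(r)=0$.

Consider the trajectory of $\psi$ starting at $(p,0,c)$, where $|c|\leq\frac14$. If it reaches $s=s_i$ at a position $q\in M$, there are two cases. Either $q\in\inte K_i$, where there is no wall and $f_{ij_i}(q)=q$. Or $\chi_i(q)=1$, so that $y=j_i+c$ and the trajectory passes through $D_{ij_i}$. In both cases it continues from the position $f_{ij_i}(q)$.

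Choose $m$ with $p\in\inte K_m$. The position remains $p=h_m(p)$ until the end of $I_m$. By~\eqref{eq:recursion} and downward induction, it is $h_i(p)$ at the end of $I_i$ for each $i\leq m$. At time one the trajectory is therefore at $(h(p),0,c)$. All the maps involved are bijections of $M$, so these arcs cover the level set $\{r=c\}$ and can be concatenated indefinitely in both directions.

Finally, let $\beta$ be a function supported in $[-\frac14,\frac14]$ with $\beta(0)=1$. Then $\phi=\beta(r)\psi$ is complete and equivariant, and $\Phi_1|_M=h$.
\end{proof}

The output can be read off by the equivariant projection $\pi:N_*\to M$. It need not extend to $N$, which is how the homotopy obstruction is avoided. Continuous dependence of trajectories on the vector field gives the corresponding approximation statement.

\begin{corollary}
Let a family of equivariant vector fields on $N$ be dense among all of them, uniformly on compact sets. Then the models $\pi\circ\Phi_1|_M$ approximate every $h\in\D$ uniformly on compact sets.
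\end{corollary}

\begin{remark}
In every chart above, $G$ acts only on the factor $M$. A complete set of first-order differential invariants on $N$ therefore consists of those on $M$ together with $s,y,\dot s,\dot y$. The parameterisation in~\cite[\S3.3]{APO} applies without computing any new invariants.
\end{remark}

\begin{remark}
The fields $\phi$ vanish where $y\leq-1$, and there are only countably many closed manifolds up to diffeomorphism. For trivial $G$, an infinite connected sum thus gives a single $(n+2)$-manifold which is a common ambient space for every closed connected $n$-manifold.
\end{remark}

\subsection{Closed ambient spaces}\label{sec:closed}

The infinitely many doors can often be replaced by finitely many handles. Given $f_1,\ldots,f_r\in\D$ with $r\geq1$, let $\Sigma=\HH/\Lambda$ be a closed orientable hyperbolic surface of genus $r+1$. Let $a_0,b_0,\ldots,a_r,b_r$ be standard generators of $\Lambda=\pi_1(\Sigma)$. Define $\rho:\Lambda\to\D$ by $\rho(a_i)=f_i$ for $i\geq1$, sending all other generators to the identity. Set
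\begin{equation}\label{eq:bundle}
 N_\rho=(M\times\HH)/\Lambda\,,\qquad \gamma(p,x)=(\rho(\gamma)p,\gamma x)\,.
\end{equation}
This is a flat bundle over $\Sigma$, and we identify $M$ with the fibre over the base point.

\begin{theorem}\label{thm:closed}
If the classes of $f_1,\ldots,f_r$ generate $\Gamma$, then $N_\rho$ is a common ambient space of dimension $n+2$. It is a closed manifold if $M$ is.
\end{theorem}
\begin{proof}
Over an annulus around a simple loop through the base point with monodromy $f$, the bundle is $M_f\times[-1,1]$. By Remark~\ref{rem:tube}, it suffices to show that every element of $\rho(\Lambda)$ is the monodromy of such a loop.

View $\Sigma$ as a surface $\Sigma'$ of genus $r$ with the handle $(a_0,b_0)$ added. That is, two discs $B_1,B_2$ inside a disc $\Delta\subset\Sigma'$ are removed and replaced by a tube. Mapping the tube into $\Delta$ gives a map $c:\Sigma\to\Sigma'$, and $\rho$ factors through $c_*$. Put the base point on $\partial B_1$. Let $\gamma_0$ be a simple loop which follows an arc $\alpha\subset\Delta$ from the base point to $\partial B_2$ and returns along the tube.

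Given $w\in\pi_1(\Sigma')$, choose an isotopy $k_t$ of $\Sigma'$ from the identity, stationary near $B_1$, which drags $B_2$ around a loop representing $w$. By orientability we can arrange that $k_1$ is the identity near $B_2$. Extending by the identity over the tube gives a diffeomorphism $k$ of $\Sigma$, so the loop $k(\gamma_0)$ is simple. In $\Sigma'$, the arc $k_1(\alpha)$ is homotopic relative to its endpoints to $\alpha$ followed by the track of its endpoint. Since $\Delta$ is simply connected, $c_*[k(\gamma_0)]=w$. As $w$ was arbitrary, this completes the proof.
\end{proof}

For trivial $G$, the theorem applies to all closed orientable surfaces~\cite{FM} and all closed simply connected manifolds of dimension at least six~\cite{Sullivan}, whose mapping class groups are finitely generated.

\section{Optimality}\label{sec:sharp}

We now show that neither the dimension nor the hypothesis of Theorem~\ref{thm:two} can be improved in general.

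\subsection{One extra dimension}

\begin{theorem}\label{thm:one}
Let $M$ be closed, and let $G$ be a compact group, possibly trivial, acting freely on $M$ with $\dim G<n$. Then $M$ has no common ambient space of dimension $n$. It has one of dimension $n+1$ if and only if $\Gamma$ is trivial, and in that case the space is $M\times S^1$.
\end{theorem}

The difficulty is that a flow in one extra dimension need not be a suspension. For example, a half-turn of $\R^{n+1}$ represents a diffeomorphism of $S^n$ by a flow tangent to it, and a half-turn of $S^{n+1}$ represents a reflection of the equator. We therefore first construct diffeomorphisms which exclude all tangencies.

\begin{lemma}\label{lem:rigid}
Let $Q$ be a closed connected manifold of dimension $d\geq1$, and let $m\geq2$. There is a diffeomorphism $\zeta$ of $Q$, isotopic to the identity, with the following properties.
\begin{itemize}
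\item[(i)] If $Q$ is a hypersurface in a manifold with a complete vector field $\phi$, and $\Phi_1|_Q=\zeta$, then $\phi$ is everywhere transverse to $Q$.
\item[(ii)] If $\zeta=f^k$ for a diffeomorphism $f$ of $Q$, then $k$ is coprime to $m$.
\end{itemize}
\end{lemma}
\begin{proof}
Consider the circle diffeomorphism
\[
 c(\theta)=\theta+e(\theta)\,,\qquad e(\theta)=\frac{2\pi}{m}+\frac{\sin m\theta}{2m}\,.
\]
It has exactly two periodic orbits. Both have least period $m$, their multipliers are $(1/2)^m$ and $(3/2)^m$, and every orbit converges to one of them. For $d=1$ we take $\zeta=c$, and put $C=Q$ and $\mu=0$.

For $d\geq2$, start with a Morse function whose value at each critical point is the index of that point. Near one minimum, write it as $|z|^2+3|w|^2$ with $(z,w)\in\R^2\times\R^{d-2}$. Add $b(|z|^2+|w|^2)$, where $b$ vanishes on $[\delta,\infty)$ for a small $\delta$, and satisfies $b'(0)=-2$ and $b''>0$ on $[0,\delta)$. Call the result $\mu$. The minimum has been replaced by a non-degenerate critical point of index two and a circle
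\[
 C=\{w=0,\ b'(|z|^2)=-1\}
\]
of minima with positive definite normal Hessian.

Choose a metric which is Euclidean near $C$, and which is constant and diagonal with distinct entries in a Morse chart at each isolated critical point. Let $F$ be the time-one map of $-\nabla\mu$. At each isolated critical point, $DF$ is diagonal with distinct positive eigenvalues different from one.

Next we define a diffeomorphism $R$, supported near the critical set, using bump functions $\beta$ that equal one near that set. Near $C$, it replaces $\theta=\arg z$ by $\theta+\beta(|z|,w)e(\theta)$ and preserves $|z|$ and $w$. In each Morse chart $x$ where two squares have the same sign, it rotates the plane of two such coordinates by the angle $\pi\beta(|x|^2)$. This covers all isolated critical points except the saddles when $d=2$. The map $R$ preserves $\mu$ and is isotopic to the identity. We set $\zeta=R\circ F$.

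In every dimension, $\zeta$ has the following properties.
\begin{itemize}
\item[(a)] It preserves the critical set of $\mu$, and $\mu\circ\zeta\leq\mu$, with equality only on that set.
\item[(b)] It restricts to $c$ on $C$, and at the periodic points in $C$ the derivative $D\zeta^m$ has no eigenvalue one.
\item[(c)] It fixes the isolated critical points, and $D\zeta$ has no eigenvalue one there. Except at saddles when $d=2$, it has two distinct simple negative eigenvalues.
\end{itemize}

By (a)--(c), $\zeta$ has exactly one attracting orbit of least period $m$. A root $f$ commutes with $\zeta$, so it preserves this orbit and acts on it as some power $\zeta^a$. Then $ak\equiv1\pmod m$, which proves (ii).

For (i), let $Z=\{p\in Q:\phi_p\in T_pQ\}$. This set is compact. It is $\zeta$-invariant, because $\Phi_1$ preserves both $\phi$ and $Q$. If $p\in Z$ has least period $l$, then $D\zeta^l\phi_p=\phi_p$. By (b) and (c) this forces $\phi_p=0$, and hence $\zeta(p)=p$. Every non-empty closed invariant subset of $C$ contains a point of least period $m\geq2$, so $Z\cap C=\emptyset$.

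Suppose that $Z$ contains an isolated critical point $p$. Then $\phi_p=0$, so $D\Phi_1(p)=e^B$ for a real matrix $B$. Each negative eigenvalue of $e^B$ comes from conjugate pairs of non-real eigenvalues of $B$, and so has even algebraic multiplicity. However, the characteristic polynomial of $e^B$ is that of $D\zeta(p)$ times a single linear factor. By (c), $p$ must be a saddle and $d=2$.

If $Z$ is non-empty, then (a) shows that $\mu|_Z$ attains its minimum and maximum at critical points. This is a contradiction unless $d=2$. In that case all saddles have value one, so $\mu$ is constant on $Z$. By (a) again, $Z$ is a finite set of saddles, at which $\phi$ vanishes.

Let $p$ be one of them. Choose an ambient coordinate ball $U$ around $p$ in which $Q=\{x_3=0\}$ and $Z\cap U=\{p\}$. The punctured disc $(Q\cap U)\setminus\{p\}$ is connected, so $\phi(x_3)$ has a constant non-zero sign on it. Take $q\in Q\setminus\{p\}$ so close to the equilibrium $p$ that $\Phi_t(q)\in U\setminus\{p\}$ for $t\in[0,1]$. The function $x_3(\Phi_t(q))$ vanishes at $t=0$ and $t=1$, and its derivative has the same non-zero sign at all its zeros. This is impossible, so $Z$ is empty.
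\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
If $\Gamma$ is trivial, then $M\times S^1=M_{\id}$ is common by Lemma~\ref{lem:torus}(i).

For the converse, apply Lemma~\ref{lem:rigid} to $Q=M/G$. Lifting the isotopy with a principal connection gives, for each $m\geq2$, a map $\zeta_m\in\D$ covering $\zeta$ with $[\zeta_m]=1$. Suppose that $\phi$ represents $\zeta_m$ in an ambient space $N$ of dimension $n+1$. The points with trivial stabiliser form an open set $N^\circ\supset M$ preserved by the flow, and $Q$ is a hypersurface in $N^\circ/G$. By Lemma~\ref{lem:rigid}(i), $\phi$ is transverse to $M$.

This already excludes dimension $n$. Such an ambient space would equal $M$, and a field representing $\zeta_m$ in it would give a field on $M\times\R$ that is tangent to $M$.

By transversality, the set $\bigcup_{t\in\R}\Phi_t(M)=\bigcup_{t\in[0,1]}\Phi_t(M)$ is open and compact, so it is all of $N$. Thus $M$ is a global cross-section of the flow. Its first return time is smooth and invariant, its first return map $f$ belongs to $\D$, and reparameterising the arcs between returns gives $N\cong M_f$. The sets of points whose $k$th return occurs at time one form a finite partition of $M$ into closed sets. Hence $\zeta_m=f^k$ for a single $k\geq1$. Passing to $Q$, Lemma~\ref{lem:rigid}(ii) shows that $k$ is coprime to $m$.

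Now let $N$ be common. Taking $m=2$ gives $N\cong M_f$ with $[f]^k=1$ for some $k\geq1$. Taking $m=2k$ gives $N\cong M_{f'}$ with $[f']^{k'}=1$, where $k'$ is coprime to $k$. Since $f$ is represented in $M_f\cong M_{f'}$, Lemma~\ref{lem:torus}(ii) shows that $[f]$ is a power of $[f']$. Its order therefore divides both $k$ and $k'$, so $[f]=1$. By Lemma~\ref{lem:torus}, $N\cong M\times S^1$, and every map represented in $N$ is trivial in $\Gamma$. Hence $\Gamma$ is trivial.
\end{proof}

\begin{corollary}
For a closed connected $n$-manifold and trivial $G$, the smallest dimension of a common ambient space is $n+1$ if every diffeomorphism is pseudo-isotopic to the identity, and $n+2$ otherwise.
\end{corollary}

\begin{example}
Pseudo-isotopic maps are homotopic, so all spheres and tori need exactly two extra dimensions. Every diffeomorphism of the real projective plane is isotopic to the identity, so it needs exactly one.
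\end{example}

\subsection{Non-proper actions}

The standing assumptions in~\cite{APO} are that $G$ and $M$ are connected and that the action is semi-regular, meaning that all orbits have the same dimension. These do not guarantee a common ambient space.

\begin{theorem}\label{thm:nonproper}
There is a free action of $\R$ on the two-torus which has no common ambient space in any dimension.
\end{theorem}
\begin{proof}
We first find a suitable circle diffeomorphism. Let $\mathcal A$ be the closure of the set of conjugates $HR_\alpha H^{-1}$ of rotations in the Polish group $\mathrm{Diff}^\infty_+(S^1)$. For each $k\geq1$, the following conditions on $f$ are open and dense in $\mathcal A$:
\begin{itemize}
\item[(a)] $f$ has no periodic point of period at most $k$;
\item[(b)] some positive iterate of $f$ is within distance $1/k$ of the identity;
\item[(c)] some iterate of $f$ has derivative greater than $k$ at some point.
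\end{itemize}
Irrational $\alpha$ give density of (a), and rational $\alpha$ give density of (b). For (c), start with a rational $\alpha$. Composing $H$ with a diffeomorphism that commutes with $R_\alpha$, we can arrange that $\max H'/\min H'>k$ without changing $HR_\alpha H^{-1}$. Every nearby irrational $\alpha$ then gives (c).

By Baire's theorem, some $f$ satisfies all these conditions. By (a) and Denjoy's theorem, all its orbits are dense. By (a) and (b), the closure $\mathcal Z$ of the group generated by $f$ is a non-discrete Polish group, so it is uncountable. By (c), $f$ preserves no non-zero vector field, since such a field would vanish nowhere and would bound the derivatives of the iterates.

Let $M$ be the mapping torus of $f$, with the action of $G=\R$ generated by $V=\partial_s$. This is a free action on a torus, all orbits are dense, and every equivariant vector field on $M$ is a constant multiple of $V$. Each $z\in\mathcal Z$ commutes with $f$ and induces a map $z\times\id$ in $\D$. Fix $p_0=(x_0,0)$. The map $z$ is determined by $z(x_0)$, and each orbit meets $S^1\times\{0\}$ in a countable set. Hence the points $h(p_0)$, $h\in\D$, lie on uncountably many $G$-orbits.

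Now let $N$ be any ambient space. Let $\mathcal F$ be the family of equivariant vector fields defined on invariant open subsets of $N$. It contains the generator $V$ of the action on $N$, and it is closed under linear combinations and under push-forward by its own local flows. Let $O$ be the set of points reached from $p_0$ by compositions of these flows. For such a family, Sussmann's orbit theorem~\cite{Sussmann} states that $O$ is a connected immersed submanifold with $T_xO=\{Y_x:Y\in\mathcal F\}$. In particular, $O$ is second countable in its manifold topology. It contains $h(p_0)$ for every represented $h$.

Let $x\in O\cap M$. Since all orbits in $M$ are dense, a field $Y\in\mathcal F$ defined at $x$ is defined on all of $M$, and if it is tangent to $M$ at $x$ then it is tangent to $M$ everywhere. Therefore
\[
 T_xO\cap T_xM=\R V_x\,.
\]
Choose a disc $B\subset O$ through $x$ with $T_xO=T_xB\oplus\R V_x$. Then $T_xB\cap T_xM=0$, so after shrinking $B$ we have $B\cap M=\{x\}$. Flowing $B$ along $V$ for a short time gives a neighbourhood of $x$ in $O$ which meets $M$ only in the $G$-orbit of $x$. Thus each $G$-orbit in $O\cap M$ is open in $O\cap M$, and there are only countably many of them. It follows that $N$ is not common.
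\end{proof}

\section{Dimension and size of the vector field}\label{sec:cost}

Having found the smallest dimension, we ask what it costs to use it. In this section, $G$ is trivial and $M$ is closed. Norms are taken in a fixed Riemannian metric on a closed ambient space. Rescaling time shows that $\sup|\phi|$ is the integration time needed under a unit speed limit, so it plays the role of depth.

For $\rho$ as in \S\ref{sec:closed}, let
\[
 N'_\rho=(M\times U\HH)/\Lambda
\]
be the pull-back of~\eqref{eq:bundle} to the unit tangent bundle $U\Sigma$. It has dimension $n+3$, and we again identify $M$ with a fibre.

\begin{theorem}\label{thm:cost}
\leavevmode
\begin{itemize}
\item[(i)] Let $M$ be a fibre of any bundle $N$ over a closed orientable surface of genus $g\geq2$. There is a constant $C$ such that, for all $L\geq1$, the maps represented by fields with $\sup|\phi|\leq L$ induce at most $CL^{6g-5}$ conjugacy classes of automorphisms of $H_*(M;\Z)$.
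\item[(ii)] There are constants $C_k$ such that every product of $\ell\geq1$ of the maps $f_i^{\pm1}$ is represented in $N'_\rho$ by a field with $\|\phi\|_{C^k}\leq C_k\ell$ for all $k$. If the $[f_i]$ generate $\Gamma$, then $N'_\rho$ is common.
\end{itemize}
\end{theorem}
\begin{proof}
For (i), write the base as $\HH/\Lambda$ and trivialise the pulled-back bundle as $M\times\HH$, with $M$ lifting to $M\times\{o\}$. Let $\phi$ represent $h$ with $\sup|\phi|\leq L$, and let $E(p,t)$ be the lifted trajectory starting at $(p,o)$. Since $M$ is connected, there is a single deck transformation $\gamma\in\Lambda$ with
\begin{equation}\label{eq:deck}
 E(p,t+1)=\gamma E(h(p),t)\,.
\end{equation}
It satisfies $d(o,\gamma o)=O(L)$. As $E(\cdot,1)$ is homotopic to $E(\cdot,0)$, we have $h_*=\gamma_*^{-1}$ on $H_*(M\times\HH)=H_*(M)$. It therefore suffices to count the possible conjugacy classes of $\gamma$.

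Suppose that $\gamma\neq1$, and parameterise its axis $\lambda$ so that $\lambda(t+1)=\gamma\lambda(t)$. Write $E(p,t)=(e_t(p),x_t(p))$. By~\eqref{eq:deck} and compactness, $d(x_t(p),\lambda(t))\leq R$ for some $R$ and all $p,t$. We claim that $\lambda$ projects to a simple closed geodesic.

Otherwise, some translate $\delta\lambda$ with $\delta\in\Lambda$ crosses $\lambda$ transversally, at $\lambda(t_0)$ say. Consider a trajectory $\sigma(t)=\delta E(p_0,t)$ for $|t|\leq T$. Take $T$ so large that $\delta\lambda(\pm T)$ are at distance more than $2R$ from $\lambda$. Moving along geodesics in $\HH$, deform $E$ properly to $(e_t(p),\lambda(t))$, and deform $\sigma$ to a curve $(p_1,\delta\lambda(t))$ with constant first component. The endpoints of the curve never meet the image of the deformed $E$. The mod $2$ intersection number of $E$ and $\sigma$ therefore equals the mod $2$ degree of $e_{t_0}$. This is one, since $e_0=\id$.

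Hence $\sigma$ meets some trajectory $E(p,\cdot)$. By uniqueness of integral curves, $\delta E(p_0,\cdot)$ and $E(p,\cdot)$ agree up to a shift of time. But their projections converge to the distinct ideal points $\delta\lambda(\infty)$ and $\lambda(\infty)$. This contradiction proves the claim.

Thus $\gamma$ is conjugate to a power of a simple closed geodesic, of total length $O(L)$. A closed hyperbolic surface of genus $g$ has $O(L^{6g-6})$ simple closed geodesics of length $O(L)$~\cite{Mirzakhani}, and there are $O(L)$ possible exponents. This proves (i).

For (ii), let $\psi$ be the field on $N'_\rho$ induced by the geodesic flow on $U\HH$. For $v\in U\HH$, write $\iota_v(p)=[p,v]$, so that $M$ is embedded by $\iota_{v_0}$ for some $v_0$ based at a point $o$. The given product is $\rho(w)$ for a reduced word $w$ of length at most $\ell$ in $a_1,\ldots,a_r$. The word $\gamma=a_0w$ is cyclically reduced, and $\rho(\gamma)=\rho(w)$.

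The free group on $a_0,\ldots,a_r$ is a retract of $\Lambda$, so the orbit map at $o$ embeds its Cayley tree quasi-isometrically in $\HH$. The axis of $\gamma$ in the tree passes through the identity. Quasi-geodesics with given constants stay within a uniform distance of geodesics~\cite[III.H.1.7]{BH}. Hence the axis of $\gamma$ in $\HH$ has a unit tangent vector $v$ in a compact set $K\subset U\HH$ independent of $w$. We choose the direction of $v$ so that the geodesic flow carries it to $\gamma^{-1}v$ in time $T=O(\ell)$. The time-$T$ map $\Psi_T$ of $\psi$ then satisfies
\[
 \Psi_T\circ\iota_v=\iota_v\circ\rho(w)\,.
\]

Choose a path from $v_0$ to $v$, and an isotopy of $U\Sigma$ dragging the base point along its projection. Its horizontal lift ends at a diffeomorphism $\kappa_v$ of $N'_\rho$ with $\kappa_v\circ\iota_{v_0}=\iota_v$. These choices can be made smoothly in $v$ on each of finitely many small closed balls covering $K$. The maps $\kappa_v^{\pm1}$ are then uniformly bounded in every $C^k$ norm, and $\phi=T\,\kappa_v^*\psi$ is the required field.

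Finally, $\gamma$ is not a proper power, since its exponent sum in $a_0$ is one. The orbit of $v$ is thus an embedded circle in the orientable manifold $U\Sigma$, with monodromy $\rho(w)$. The last assertion follows from Remark~\ref{rem:tube}.
\end{proof}

\begin{example}
Let $M$ be the two-torus, and consider the $2^\ell$ distinct linear diffeomorphisms given by positive words of length $\ell$ in
\[
 A=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad B=\begin{pmatrix}1&0\\1&1\end{pmatrix}.
\]
Take $A$, $B$ and a reflection as the $f_i$. By (ii), all these words are represented by fields of size $O(\ell)$ in a closed common ambient space of dimension five.

The norms of $A$ and $B$ equal the golden ratio $\tau$, so each word has trace $t\leq2\tau^\ell$. Only two words have trace $2$. For $t\geq3$, a non-negative matrix in $\mathrm{SL}_2(\Z)$ with trace $t$ is determined by a diagonal entry $a$ with $0<a<t$ and a divisor of $a(t-a)-1$. By the divisor bound, there are $O(t^{1.1})=O(1.7^\ell)$ such matrices.

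Now fix any torus bundle over a closed orientable surface of genus $g\geq2$, and let $L=1.1^{\ell/(6g-5)}$. By (i), fields with $\sup|\phi|\leq L$ produce $O(1.1^\ell)$ traces, and so represent $O(1.87^\ell)$ of the $2^\ell$ words. In dimension four, all but an exponentially small fraction of the words therefore need exponentially large fields in any such bundle.
\end{example}

\section{Conclusion}

We have determined how far a manifold NODE must be augmented when the ambient space may not depend on the target. Two extra dimensions are enough for every connected manifold and every proper action, and the resulting models use only the first-order differential invariants already available on $M$. For closed manifolds without symmetry, one extra dimension is enough exactly when all diffeomorphisms are pseudo-isotopic to the identity. Without properness there may be no common ambient space at all.

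Our lower bounds concern exact representation, and we make no claim about the smallest dimension for approximation. Two further questions remain open. We do not know whether a closed manifold always has a \emph{closed} common ambient space of dimension $n+2$ when $\Gamma$ is not finitely generated. Nor do we know whether the exponential cost in \S\ref{sec:cost} can be avoided by an $(n+2)$-dimensional space that is not one of the bundles considered there.

\end{document}
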